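\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The harmonic prior for linear regression with unknown variance
under $\alpha$-divergence loss:\\ counterexamples and a dominance result}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns predictive densities for a normal linear model with $n$
observations, $k\geq3$ predictors and unknown variance. Maruyama and
Strawderman asked whether, when the observed design consists of copies of the
future design, the harmonic prior improves on the best invariant predictive
density under $\alpha$-divergence loss for $-1<\alpha<1$. We show that the
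answer is negative for every such $\alpha$, and we determine the order of the
residual degrees of freedom needed. For these designs there are constants
$0<c_\alpha<C_\alpha$ such that the harmonic predictive density is not minimax
if $n-k\leq c_\alpha k$, and dominates if $n-k\geq C_\alpha k$. Under Hellinger
loss it fails to be minimax for every $k\geq3$ when $n-k$ is $1$ or $2$. We also
find the size of the failure. As $(n-k)/k\to0$, its maximum risk on a
logarithmic (R\'enyi) scale is asymptotically $2/(1-\alpha)$ times the risk of
the best invariant density.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let an observed vector and a future vector be independently distributed as
\begin{equation*}
 y\sim N_n(X\beta,\sigma^2I_n),\qquad
 \tilde y\sim N_m(\tilde X\beta,\sigma^2I_m),
\end{equation*}
where $X$ is $n\times k$ of rank $k<n$ and $\psi=\{\beta,\sigma^2\}$ is
unknown. We assume throughout that
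\begin{equation}\label{AS0}
 m\geq k\geq3,\qquad \tilde X'\tilde X=d\,X'X\ \text{ for some }d>0.\tag{AS0}
\end{equation}
The main example is the replicated design
\begin{equation}\label{AS1}
 m\geq k\geq3,\qquad n=mN,\qquad X=1_N\otimes\tilde X,\tag{AS1}
\end{equation}
with $N$ a positive integer. It has $d=1/N=m/n$.

For $-1<\alpha<1$ put $\kappa=(1-\alpha)/2$. The $\alpha$-divergence risk of a
predictive density $\hat p$ is $\{1-A(\hat p,\psi)\}/\{\kappa(1-\kappa)\}$,
where
\begin{equation*}
 A(\hat p,\psi)=\iint p^{\kappa}(\tilde y|\psi)\,
 \hat p^{1-\kappa}(\tilde y|y)\,p(y|\psi)\,d\tilde y\,dy
\end{equation*}
is the expected affinity. We call $-\log A(\hat p,\psi)$ the logarithmic risk.
It is a multiple of a R\'enyi divergence between joint laws of $(y,\tilde y)$,
and it orders procedures in the same way as the risk. Hellinger loss is the
case $\alpha=0$. The limits $\alpha=-1$ and $\alpha=1$ are the
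Kullback--Leibler (KL) and reversed KL losses. By \cite{CG}, the Bayes
solution for a prior $\pi$ is proportional to
$\{\int p^\kappa(\tilde y|\psi)\pi(\psi|y)d\psi\}^{1/\kappa}$.

We compare the Bayes solutions $\hat p_U$ and $\hat p_H$ for the right
invariant prior and the harmonic prior,
\begin{equation}\label{priors}
 \pi_U(\beta,\sigma^2)=\frac1{\sigma^{2}},\qquad
 \pi_H(\beta,\sigma^2)=\frac{\|\tilde X\beta\|^{2-k}}{\sigma^{2}}.
\end{equation}
The density $\hat p_U$ is best invariant and has constant risk, and \cite{LB}
proved its minimaxity under KL loss. Harmonic priors entered this subject with
\cite{Komaki} and \cite{GLX}, who treated KL loss with known variance. With
unknown variance, the domination of $\hat p_U$ by $\hat p_H$ is due to
\cite{Kato} for $\alpha=-1$ and to \cite{MS12} for $\alpha=1$; see Remark
\ref{rem:ends} for the designs covered. Appealing to the view of \cite{Brown}
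that such properties seldom depend on the loss, \cite{MS12} posed the following
question.
\begin{description}
\item[Problem 1] Assume \eqref{AS1} and $-1<\alpha<1$. Does $\hat p_H$
dominate $\hat p_U$?
\end{description}
Later work points toward a positive answer. Under KL loss, \cite{BM} embedded
$\pi_H$ in a class of improving priors, and \cite{FMS} extended Kato's theorem
to scale mixtures of normals. The closest result is that of \cite{MMO}, for
\emph{known} variance. They proved that the harmonic prior gives an improvement
if $2/(1-\alpha)$ is an integer and $d\leq(k+2)/\{k(1+\alpha)\}$. For other
$\alpha$ they gave a smaller bound on $d$, which also stays away from zero as
$k\to\infty$. In particular, with known variance and Hellinger loss, there is
an improvement for every design \eqref{AS1}. We know of no earlier result on
Problem 1 itself.

We show that the answer is negative for every $\alpha\in(-1,1)$. Under
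\eqref{AS1}, $\hat p_H$ is not minimax when $n-k\leq c_\alpha k$. The order of
this condition is best possible, because $\hat p_H$ does dominate when
$n-k\geq C_\alpha k$. Under Hellinger loss there is already a counterexample
with $k=3$ and $n=m=5$, a design for which domination holds at both
$\alpha=-1$ and $\alpha=1$. Under \eqref{AS0} there are counterexamples for
every fixed $d>0$, in contrast with the known variance case.

Section \ref{sec:canonical} gives a canonical form and an identity for the
risk. Section \ref{sec:negative} contains the counterexamples, together with an
asymptotically matching bound on how badly $\hat p_H$ can behave. Section
\ref{sec:positive} contains the dominance result, and Section \ref{sec:cr}
records what remains open. The theorems are proved in the Appendix.

\section{A canonical form}\label{sec:canonical}
Write
\begin{gather*}
 q=k-2,\qquad r=n-k,\qquad \tau=\kappa d,\qquad \gamma=(1-\kappa)/\kappa,\\
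 \nu=r/\kappa,\qquad M=\nu+m,\qquad r_*=r+\kappa m=\kappa M .
\end{gather*}
Let $\theta=(\tilde X'\tilde X)^{1/2}\beta$ and $\eta=\sigma^{-2}$. By
sufficiency and a rotation of $\tilde y$, as in \cite{MS12}, we may work with
the independent variables
\begin{equation*}
 v\sim N_k(\theta,d\eta^{-1}I),\qquad \eta s\sim\chi^2_r,\qquad
 \tilde y\sim N_m(Q\theta,\eta^{-1}I),\qquad Q=(I_k,0)'.
\end{equation*}
For $t\in\mathbb R^m$, let $t_1=Q't$ be its first $k$ coordinates. Put
$\Sigma=\kappa^{-1}I+dQQ'$ and
\begin{equation}\label{coords}
\begin{gathered}
 x=\{(1+\tau)/d\}^{1/2}v,\qquad \xi=\{(1+\tau)/d\}^{1/2}\theta,\qquad
 t=(s\Sigma)^{-1/2}(\tilde y-Qv),\\
 w=x+\sqrt{\tau s}\,t_1,\qquad s_*=s(1+\|t\|^2).
\end{gathered}
\end{equation}
Completing the square gives
\begin{equation}\label{square}
 s+\|v-\theta\|^2/d+\kappa\|\tilde y-Q\theta\|^2=s_*+\|w-\xi\|^2 .
\end{equation}
Both $\hat p_U$ and $\hat p_H$ are scale equivariant, so we evaluate risks at
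$\sigma=1$. Their expected affinities are denoted by $A_U$ and $A_H(\xi)$.

Let $F_j$ be the distribution function of the ratio $\chi^2_q/\chi^2_j$ of
independent variables, and define
\begin{align}
 g_\nu(t)&=\frac{\Gamma((\nu+m)/2)}{\pi^{m/2}\Gamma(\nu/2)}
 (1+\|t\|^2)^{-(\nu+m)/2},\notag\\
 \rho(w,s_*)&=\frac{F_{r_*}(\|w\|^2/s_*)}{\|w\|^{q}}
 =\frac{s_*^{r_*/2}}{B(q/2,r_*/2)}\int_0^1
 \frac{\lambda^{q/2-1}\,d\lambda}{(s_*+\lambda\|w\|^2)^{(q+r_*)/2}},
 \label{rho}\\
 K(x,s)&=\int\rho^{1/\kappa}\bigl(x+\sqrt{\tau s}\,t_1,\ s(1+\|t\|^2)\bigr)
 \,g_\nu(t)\,dt.\label{K}
\end{align}
Let $E_*$ denote expectation when $w\sim N_k(\xi,I)$, $s_*\sim\chi^2_{r_*}$ and
$t\sim g_\nu$ are independent, with $(x,s)$ recovered from \eqref{coords}.
Under this law
\begin{equation}\label{facts}
 s/s_*\sim\mathrm{Beta}(\nu/2,m/2),\qquad \|x-w\|^2\leq\tau s_*,
\end{equation}
and $x-w$ is spherically symmetric given $(w,s_*,s)$. The next lemma is the
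unknown variance counterpart of a change of variables in \cite{MMO}.

\begin{lemma}\label{lem:identity}
Under $\hat p_U$ the variable $t$ has density $g_\nu$, and
$\hat p_H=\hat p_U\,\rho^{1/\kappa}(w,s_*)/K(x,s)$. Moreover
\begin{equation}\label{AU}
 A_U=(1+\tau)^{-(1-\kappa)k/2}\,\kappa^{-\kappa m/2}\,
 \frac{\Gamma(\kappa M/2)}{\Gamma(\kappa\nu/2)}
 \left\{\frac{\Gamma(\nu/2)}{\Gamma(M/2)}\right\}^{\kappa}
\end{equation}
and
\begin{equation}\label{ratio}
 \frac{A_H(\xi)}{A_U}=E_*[\Lambda(w,s_*)],\qquad
 \Lambda(w,s_*)=\rho^\gamma(w,s_*)\,E_*[K^{\kappa-1}(x,s)\mid w,s_*].
\end{equation}
The function $\Lambda$ depends only on $\|w\|^2/s_*$.
\end{lemma}

\begin{proof}
Let $E_U[\,\cdot\,|y]$ be the posterior expectation under $\pi_U$, so that
$\eta s\sim\chi^2_r$ and $\theta|\eta\sim N_k(v,d\eta^{-1}I)$. By
\eqref{square},
\[
 E_U[p^\kappa(\tilde y|\psi)|y]
 =\frac{\Gamma(r_*/2)\,s^{r/2}s_*^{-r_*/2}}
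 {\Gamma(r/2)\,\pi^{\kappa m/2}(1+\tau)^{k/2}} .
\]
Hence $\hat p_U=g_\nu(0)|\Sigma|^{-1/2}s^{\nu/2}s_*^{-M/2}$, and the last
display equals $\hat p_U^\kappa$ times the right side of \eqref{AU}.

Next, $dv\,ds\,d\tilde y$ is a constant multiple of
$s^{m/2}(s/s_*)\,dw\,ds_*\,dt$. By \eqref{square}, the measure
$p(v,s|\psi)\,p^\kappa(\tilde y|\psi)\,\hat p_U^{1-\kappa}\,dv\,ds\,d\tilde y$
is therefore proportional to
\[
 e^{-\|w-\xi\|^2/2}\,s_*^{r_*/2-1}e^{-s_*/2}\,(1+\|t\|^2)^{-M/2}\,dw\,ds_*\,dt .
\]
Its total mass is $A_U$, and collecting the constants gives \eqref{AU}.

Finally, weighting the posterior by $p^\kappa(\tilde y|\psi)$ turns it into
$\eta s_*\sim\chi^2_{r_*}$ and $\xi|\eta\sim N_k(w,\eta^{-1}I)$. Since
$\|\xi\|^{-q}\propto\int_0^\infty u^{q/2-1}e^{-u\|\xi\|^2/2}du$, the mean of
$\|\xi\|^{-q}$ under this normal law is
$\|w\|^{-q}\Pr(\chi^2_q\leq\eta\|w\|^2)$. Thus
\begin{equation}\label{post}
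 E_U[\|\xi\|^{-q}p^\kappa(\tilde y|\psi)|y]
 =A_U\,\hat p_U^\kappa\,\rho(w,s_*).
\end{equation}
This gives the form of $\hat p_H$, and then \eqref{ratio}. The last assertion
follows from the rotation invariance and homogeneity of $\rho$.
\end{proof}

\begin{remark}
Problem 1 refers to Kato's prior, which is $\pi_H$ in \eqref{priors}; see also
\cite{BM} and \cite{FMS}. The arXiv version of \cite{MS12} prints it with
$(\sigma^2)^{-2}$ in place of $(\sigma^2)^{-1}$. With that exponent domination
fails for a simpler reason. In the Bayes solution $r$ is replaced by $r+2$, and
by Fatou's lemma the solution is asymptotically bounded above, as
$\|\xi\|\to\infty$, by an invariant density different from $\hat p_U$.
\end{remark}

\section{Failure of minimaxity}\label{sec:negative}
Since $\hat p_U$ has constant risk, $\hat p_H$ is not minimax whenever
$A_H(\xi)<A_U$ for some $\xi$.

\subsection{Case i: Hellinger loss in any dimension}

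\begin{thm}\label{thm:hellinger}
Assume \eqref{AS0}, $\alpha=0$, $r=n-k\in\{1,2\}$ and $m>2r$. There is a
constant $c>0$, depending on the design, such that for all sufficiently large
$\|\xi\|$,
\[
 \frac{A_H(\xi)}{A_U}\leq1-c\,\frac{\log\|\xi\|}{\|\xi\|^{2r}} .
\]
In particular, under \eqref{AS1} and Hellinger loss, $\hat p_H$ is not minimax
for any $k\geq3$ if $n=k+1$ or $n=k+2$.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{app:hellinger}.
\end{proof}

\begin{remark}\label{rem:ends}
Domination holds at both end points for every design \eqref{AS0} with
$r\geq2$, and so for $k=3$, $n=m=5$, $X=\tilde X$. We recall the known
arguments to show that they cover this design. They are not needed elsewhere.

For $\alpha=-1$, as in \cite{Kato}, the reduction in risk is
\[
 qE_*\log\frac{\|x\|}{\|w\|}
 +E_*\log F_{r_*}\Bigl(\frac{\|w\|^2}{s_*}\Bigr)
 -E_*\log F_r\Bigl(\frac{\|v\|^2}{d\,s}\Bigr),
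\]
where $\kappa=1$ and $E_*$ is the true expectation. The first term is positive
by subharmonicity. The other two have a nonnegative sum, because
$F_j(\chi^2_k(\lambda)/\chi^2_j)$ increases stochastically in $\lambda$ and in
$j$. Monotonicity in $j$ holds since the one-sided $F$ test of $\chi^2_q$
against $\chi^2_k(\lambda)$ is most powerful among scale invariant tests.

For $\alpha=1$, as in \cite{MS12}, the loss splits into losses for $\theta$ and
$\sigma^2$. The Bayes estimator of $\sigma^2$ improves on $s/r$ by \cite{MS06}.
That of $\theta$ has the form of \cite{Baranchik}, with a shrinkage function
increasing to $q/r$. It is minimax when $q/r\leq2q/(r+2)$, that is, when
$r\geq2$.
\end{remark}

\subsection{Case ii: any $\alpha\in(-1,1)$ in high dimension}

\begin{thm}\label{thm:high}
Assume \eqref{AS0} and $-1<\alpha<1$.
\begin{enumerate}
\item For every design and every $\xi$, we have
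$A_H(\xi)\geq\kappa A_U^{1/\kappa}$.
\item There are $c,C>0$, depending only on $\alpha$ and $d$, such that if
$m\leq2k$, $r\leq ck$ and $\|\xi\|^2=k^3/r^2$, then
\[
 \log\frac{A_H(\xi)}{A_U}\leq
 -\frac{(1-\kappa)^2}{2\kappa}\,k\log(1+\kappa d)+Cr\log\frac kr<0 .
\]
\item For fixed $\alpha$ and $d$, along any sequence of designs with $m\leq2k$
and $r/k\to0$,
\[
 \frac{\sup_\xi\{-\log A_H(\xi)\}}{-\log A_U}\longrightarrow\frac2{1-\alpha}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix \ref{app:high}.
\end{proof}

The failure has a simple informal explanation. The harmonic prior is a mixture,
over $0<\lambda<1$, of normal priors whose posterior means are $(1-\lambda)v$.
Given $(\lambda,\eta)$, the posterior mean of $p^\kappa(\cdot|\psi)$ has
$L^{1/\kappa}$ norm $\{1+\tau(1-\lambda)\}^{-(1-\kappa)k/2}$. When
$0<\kappa<1$, the Bayes solution therefore favours $\lambda\approx1$, which
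treats the whole signal as noise, by a factor exponential in $k$. With known
variance, a strong signal makes such $\lambda$ exponentially unlikely. With
unknown variance, the posterior density of $\lambda$ decays no faster than
$\lambda^{-r/2-1}$, and this is not enough when $r$ is small compared with $k$.

\section{Domination with many residual degrees of freedom}
\label{sec:positive}
The restriction $r\leq ck$ in Theorem \ref{thm:high} has the right order.

\begin{thm}\label{thm:positive}
For $-1<\alpha<1$ there are $c,C_\alpha>0$, depending only on $\alpha$, with
the following property. If \eqref{AS0} holds, $m/n\leq d\leq1$ and
$r\geq C_\alpha k$, then for all $(w,s_*)$,
\[
 \log\Lambda(w,s_*)\geq\frac{c\,d\,k^2}{k+r_*\|w\|^2/s_*}.
\]
Hence $\hat p_H$ has strictly smaller risk than $\hat p_U$ at every $\psi$.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{app:positive}.
\end{proof}

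Under \eqref{AS1} we have $d=m/n\leq1$. Also $r<k$ forces $N=1$, so that $d=1$
and $m=k+r\leq2k$. Theorems \ref{thm:high} and \ref{thm:positive} thus give the
following answer to Problem 1.

\begin{corollary}\label{cor}
For every $\alpha\in(-1,1)$ there are $0<c_\alpha<C_\alpha<\infty$ such that,
under \eqref{AS1}, $\hat p_H$ is not minimax if $n-k\leq c_\alpha k$, and
$\hat p_H$ dominates $\hat p_U$ if $n-k\geq C_\alpha k$. In particular,
domination fails for some designs with $N=1$, and holds for all $m\geq k\geq3$
once $N\geq C_\alpha+1$.
\end{corollary}

\section{Concluding remarks}\label{sec:cr}
The domination results for the harmonic prior at $\alpha=\pm1$ cannot be
extended, over the designs \eqref{AS1}, to any value of $\alpha$ between them.
Two residual degrees of freedom suffice at the end points, whereas a number of
order $k$ is necessary and sufficient at each interior point.

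Our results have two limitations. First, we have not determined the best
constants in Corollary \ref{cor}, and we do not know whether $N\geq2$ always
suffices. Second, the factor $2/(1-\alpha)$ refers to the logarithmic risk. The
$\alpha$-divergence itself is bounded, and in the regime of part 3 of Theorem
\ref{thm:high} the maximum risks of both procedures approach that bound.

\appendix
\section{Proofs}
The letters $c$ and $C$ denote positive constants that may change from line to
line.

\subsection{Proof of Theorem \ref{thm:hellinger}}\label{app:hellinger}
Here $\kappa=1/2$, $\gamma=1$, $\nu=2r$ and $r_*=r+m/2>\nu$. Constants may
depend on the design. For real $j$ we have
$\Delta\|x\|^{-j}=j(j-q)\|x\|^{-j-2}$. By Taylor's theorem, the mean of
$(\|x+z\|/\|x\|)^{-j}$ over the sphere $\|z\|=u\|x\|$, with $u\leq1/2$, is
\begin{equation}\label{sphere}
 1+\frac{j(j-q)}{2k}u^2+\frac{j(j-q)(j+2)(j+2-q)}{8k(k+2)}u^4+O(u^6).
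\end{equation}
The coefficient of $u^2$ is $q^2/k$ for both $j=2q$ and $j=-q$. The coefficient
of $u^4$ is positive for $j=2q$.

We first bound $K$ from below when $\epsilon=\sqrt s/\|x\|$ is small. Restrict
the integral \eqref{K} to $D=\{t:2\sqrt\tau\,\epsilon\|t\|\leq1\}$. Since
$1-F_{r_*}(z)\leq Cz^{-r_*/2}$, the factor $\rho^2$ in the integrand is, on
$D$, at least
\[
 \|x+\sqrt{\tau s}\,t_1\|^{-2q}
 -C\|x\|^{-2q}\epsilon^{r_*}(1+\|t\|)^{r_*}.
\]
Under $g_\nu$, the density of $\|t\|$ at $z$ is asymptotic to a multiple of
$z^{-\nu-1}$. Hence
\begin{gather*}
 \Pr(D^c)=O(\epsilon^\nu),\qquad E[\|t_1\|^\nu;D]\geq c\log(1/\epsilon),\\
 E[\epsilon^j(1+\|t\|)^j;D]=O(\epsilon^\nu)\quad\text{for }j>\nu.
\end{gather*}
If $r=2$, we also have $E[\|t_1\|^2;D]=k/2+O(\epsilon^2)$. Applying
\eqref{sphere} with $j=2q$ and $u=\sqrt\tau\,\epsilon\|t_1\|$, we obtain for
$r\in\{1,2\}$ and small $\epsilon$
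\[
 \|x\|^{2q}K(x,s)\geq
 1+\frac{(r-1)q^2\tau}2\epsilon^2+c\,\epsilon^\nu\log\frac1\epsilon ,
\]
and therefore
\begin{equation}\label{Kupper}
 K^{-1/2}(x,s)\leq\|x\|^q\left\{1-\frac{(r-1)q^2\tau}4\epsilon^2
 -c\,\epsilon^\nu\log\frac1\epsilon\right\}.
\end{equation}

Now fix $(w,s_*)$ with $\delta=\sqrt{s_*}/\|w\|$ small, and put
$R=\|x\|/\|w\|$. By \eqref{facts}, $|R-1|\leq\sqrt\tau\,\delta$ and
$\epsilon^2=\delta^2(s/s_*)R^{-2}\leq4\delta^2$ for every $t$. Taking
expectations over $t$, we have $E\|x-w\|^2=\tau s_*k/M$ and $E[s/s_*]=\nu/M$.
So \eqref{sphere} gives
\[
 E[R^q]=1+\frac{q^2\tau}M\delta^2+O(\delta^4),\qquad
 E[R^q\epsilon^2]=\frac\nu M\delta^2+O(\delta^4).
\]
Also $E[R^q\epsilon^\nu\log(1/\epsilon)]\geq c\delta^\nu\log(1/\delta)$. From
\eqref{Kupper} and $\rho\leq\|w\|^{-q}$,
\[
 \Lambda(w,s_*)\leq1+\frac{q^2\tau}M\left\{1-\frac{(r-1)\nu}4\right\}\delta^2
 +O(\delta^4)-c\,\delta^\nu\log\frac1\delta .
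\]
The expression in braces vanishes when $r=2$. In both cases there is thus a
$\delta_0\in(0,1)$ such that $\Lambda\leq1-c\delta^\nu\log(1/\delta)$ for
$\delta\leq\delta_0$.

By the Cauchy--Schwarz inequality, the set of $(y,\tilde y)$ with
$\delta>\delta_0$ contributes at most $\Pr_\psi(\delta>\delta_0)^{1/2}$ to
$A_H(\xi)$, where $\Pr_\psi$ is the true law. On this set
$\|\xi\|\leq\|w-\xi\|+\sqrt{s_*}/\delta_0$. By \eqref{square},
$s_*+\|w-\xi\|^2$ is bounded by a $\chi^2_{n+m}$ variable under $\Pr_\psi$.
Hence
\[
 \frac{A_H(\xi)}{A_U}\leq
 1-c\,E_*[\delta^\nu\log(1/\delta);\delta\leq\delta_0]+Ce^{-c\|\xi\|^2}.
\]
Restricting the expectation to $\{\|w-\xi\|\leq1,\ 1\leq s_*\leq2\}$ proves the
inequality. Under \eqref{AS1}, $r\leq2$ implies $m=k+r>2r$. \qed

\subsection{Proof of Theorem \ref{thm:high}}\label{app:high}
\emph{Part 1.} Take the $L^{1/\kappa}(d\tilde y)$ norm in \eqref{post}.
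Minkowski's inequality gives
\[
 A_UK^\kappa(x,s)\leq E_U[\|\xi\|^{-q}|y]\leq\|x\|^{-q}.
\]
The second step holds because $\|\cdot\|^{-q}$ is superharmonic and the
posterior of $\xi$ is spherically symmetric about $x$. Since
$\|\cdot\|^{q\gamma}$ is subharmonic,
\[
 \Lambda(w,s_*)\geq A_U^\gamma\,\rho^\gamma(w,s_*)\,
 E_*[\|x\|^{q\gamma}\mid w,s_*]
 \geq A_U^\gamma F^\gamma_{r_*}(\|w\|^2/s_*).
\]
The variable $\|w\|^2$ is stochastically larger than $\chi^2_q$, so
$F_{r_*}(\|w\|^2/s_*)$ is stochastically larger than a uniform variable on
$(0,1)$. Hence $E_*\Lambda\geq A_U^\gamma/(1+\gamma)$. Part 1 follows because
$1+\gamma=1/\kappa$.

\smallskip
\emph{Part 2.} Constants now depend only on $\alpha$ and $d$, and $r/k$ is
small. In particular $\log k\leq r\log(k/r)$. Replacing $\lambda$ by $1$ in the
denominator of \eqref{rho} gives
\[
 \rho(w,s_*)\geq b_0\,s_*^{r_*/2}(s_*+\|w\|^2)^{-(q+r_*)/2},\qquad
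 b_0=\frac2{qB(q/2,r_*/2)}.
\]
When this is inserted in \eqref{K}, the powers of $1+\|t\|^2$ cancel. Put
$z=\sqrt s\,t$ and $L=(1+\tau)s+\|x\|^2$. Completing the square in $z_1$,
\begin{align*}
 K(x,s)&\geq b_0^{1/\kappa}g_\nu(0)\,s^{\nu/2}
 \int\bigl(s+\|z\|^2+\|x+\sqrt\tau z_1\|^2\bigr)^{-(M+q/\kappa)/2}dz\\
 &=b_0^{1/\kappa}\,\frac{B(q/(2\kappa),M/2)}{B(q/(2\kappa),\nu/2)}\,
 \frac{s^{\nu/2}}{(1+\tau)^{k/2}}
 \left(\frac{L}{1+\tau}\right)^{-(q+r)/(2\kappa)}.
\end{align*}
For $a,b\geq1/2$ we have $B(a,b)\leq\pi$ and, by Stirling's formula,
\begin{equation}\label{stirling}
 \log B(a,b)=-a\log(1+b/a)-b\log(1+a/b)+O(\log(2+a+b)).
\end{equation}
The main term is homogeneous of degree one in $(a,b)$, and $M=r_*/\kappa$. So
$b_0B^\kappa(q/(2\kappa),M/2)\geq k^{-C}$, and
\[
 K^\kappa(x,s)\geq k^{-C}(1+\tau)^{(1-\kappa)k/2}(s/L)^{r/2}L^{-q/2}.
\]
By \eqref{ratio},
\begin{equation}\label{main-upper}
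 \frac{A_H(\xi)}{A_U}\leq k^C(1+\tau)^{-\gamma(1-\kappa)k/2}\,
 E_*\bigl[(\rho L^{q/2})^\gamma(L/s)^{\gamma r/2}\bigr].
\end{equation}
It remains to bound the last expectation by $\exp\{Cr\log(k/r)\}$.

Let $\delta=\sqrt{s_*}/\|w\|$. By \eqref{facts},
$\sqrt L\leq\|w\|+C\sqrt{s_*}$. By \eqref{rho}, $\rho\leq\|w\|^{-q}$ and
$\rho\leq b_0s_*^{-q/2}$. Here $b_0\leq C^q$, by \eqref{stirling} and
$r_*\leq3k$. Consequently $\rho^{1/q}\sqrt L\leq1+C\min(\delta,1)$, and the
integrand in \eqref{main-upper} is at most
\begin{equation}\label{three}
 e^{Ck\min(\delta,1)}\times\{C(1+\delta^{-2})\}^{\gamma r/2}
 \times(s/s_*)^{-\gamma r/2}.
\end{equation}
The third factor is independent of the other two. Since $\nu-\gamma r=r$, its
mean is $B(r/2,m/2)/B(\nu/2,m/2)$, which is at most $\exp\{Cr\log(k/r)\}$ by
\eqref{stirling}.

For the first factor, let $J=\|w-\xi\|^2+s_*\sim\chi^2_{k+r_*}$. Considering
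the cases $\sqrt J\leq\|\xi\|/2$ and $\sqrt J>\|\xi\|/2$ shows that
$\min(\delta,1)\leq2\sqrt J/\|\xi\|$. With $\|\xi\|^2=k^3/r^2$, this gives
$k\min(\delta,1)\leq r(1+J/k)$. So the second moment of the first factor is at
most $e^{Cr}$.

For the second factor, $\gamma r\leq\kappa k/4\leq r_*/4$ when $r/k$ is small.
The moments of the chi-square distribution then give
\[
 E_*[s_*^{-\gamma r}]\leq(C/k)^{\gamma r},\qquad
 E_*\|w\|^{2\gamma r}\leq(C\|\xi\|^2)^{\gamma r}.
\]
So its second moment is at most $(Ck/r)^{2\gamma r}$. The Cauchy--Schwarz
inequality now gives the required bound on the mean of \eqref{three}. The
resulting bound on $\log(A_H/A_U)$ is negative for small $r/k$.

\smallskip
\emph{Part 3.} By \eqref{AU} and Stirling's formula,
\[
 -\log A_U=\tfrac12(1-\kappa)k\log(1+\tau)+O(\log k).
\]
Part 1 shows that the upper limit of the ratio is at most $1/\kappa$. Part 2
shows that the lower limit is at least $1+\gamma=1/\kappa$. \qed

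\subsection{Proof of Theorem \ref{thm:positive}}\label{app:positive}
We compare $\Lambda$ with a version in which the Student variables are replaced
by normal ones. Lemma \ref{lem:gauss} bounds the gain in the normal version,
and Lemma \ref{lem:error} shows that the replacement costs only a small
fraction of that gain.

Constants depend only on $\alpha$. We assume $r\geq4k$, so that
$k\leq m\leq dn\leq2dr$. By Lemma \ref{lem:identity} we may take $s_*=r_*$. Put
\[
 f(w,b)=\log\rho(w,r_*e^b),\qquad \ell(w)=\frac{k}{k+\|w\|^2}.
\]
We must show that $\log\Lambda(w,r_*)\geq c\,d\,k\,\ell(w)$.

Let $Z,\tilde Z\sim N_m(0,I)$ and $G,\tilde G\sim\chi^2_\nu$ be independent, so
that $Z/\sqrt G$ and $\tilde Z/\tilde G^{1/2}$ have density $g_\nu$. Let
$G_+=G+\|Z\|^2$ and $U=\log(G_+/G)$, and define $\tilde G_+$ and $\tilde U$ in
the same way. With $t_0=\kappa^2d$, set
\[
 a=\sqrt{t_0M/G_+}\,\bigl\{(G/\tilde G)^{1/2}\tilde Z_1-Z_1\bigr\},\qquad
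 a_0=\sqrt{t_0}\,(\tilde Z_1-Z_1),\qquad b=\tilde U-U .
\]
Write $\tilde E$ for expectation over $(\tilde Z,\tilde G)$ alone. By \eqref{K}
and \eqref{ratio},
\[
 \Lambda(w,r_*)=
 E\Bigl[\bigl(\tilde E\,e^{\{f(w+a,b)-f(w,0)\}/\kappa}\bigr)^{\kappa-1}\Bigr].
\]

For $p_1>1/\kappa$, define $p_0$, $\gamma_0$ and $\vartheta$ by
\[
 1/p_0+1/p_1=\kappa,\qquad 1/\gamma_0=1/\gamma+1/p_1,\qquad
 \vartheta=p_0-\gamma_0 .
\]
As $p_1\to\infty$, we have $p_0\kappa^2\to\kappa<1$, $\vartheta\to1$ and
$1-\vartheta/2-(p_0-\vartheta/2)\kappa^2\to(1-\kappa)^2/2$. We can therefore
fix $p_1$, depending only on $\alpha$, so that for large $r/k$,
\begin{equation}\label{margin}
 p_0\kappa^2(1+q/r_*)\leq1,\qquad
 1-\vartheta/2-(p_0-\vartheta/2)\kappa^2(1+q/r_*)\geq c .
\end{equation}
Let
\begin{gather*}
 \mathcal E=f(w+a,b)-f(w+a_0,0),\\
 Y_0=\bigl(\tilde E\,e^{p_0\{f(w+a_0,0)-f(w,0)\}}\bigr)^{1/p_0},\qquad
 Y_1=\bigl(\tilde E\,e^{p_1\mathcal E}\bigr)^{1/p_1}.
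\end{gather*}
H\"older's inequality gives both $\Lambda\geq E[(Y_0Y_1)^{-\gamma}]$ and
$\|1/Y_0\|_{\gamma_0}\leq\|1/(Y_0Y_1)\|_\gamma\|Y_1\|_{p_1}$. Hence
\begin{equation}\label{holder}
 \frac1\gamma\log\Lambda(w,r_*)\geq
 \frac1{\gamma_0}\log E[Y_0^{-\gamma_0}]
 -\frac1{p_1}\log E[e^{p_1\mathcal E}].
\end{equation}
The theorem follows from \eqref{holder} and Lemmas \ref{lem:gauss} and
\ref{lem:error} below.

We first collect some properties of $f$. By \eqref{rho},
$f(w,b)=\text{const}-qb/2+\phi(e^{-b}\|w\|^2)$, where
\[
 \phi(u)=\log\int_0^1\lambda^{q/2-1}(1+\lambda u/r_*)^{-(q+r_*)/2}d\lambda .
\]
Let $\omega(u)=-2\phi'(u)>0$.

\begin{lemma}\label{lem:f}
\begin{enumerate}
\item The function $\omega(u)$ decreases from $\omega(0)=(q/k)(1+q/r_*)$. The
function $u\omega(u)$ increases and is at most $q$.
\item The Hessian of $f(\cdot,0)$ has $k-1$ eigenvalues equal to $-\omega$ and
one in $[-\omega,\omega]$, where $\omega=\omega(\|w\|^2)$. Also
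$\|\nabla_wf(w,0)\|^2\leq q\omega$ and $c\,\ell(w)\leq\omega\leq3\ell(w)$.
\item We have $|\partial_bf|\leq q/2$ and $|\partial_bf(w,0)|\leq Ck\ell(w)$.
The Hessian of $f$ in the variables $(w,\sqrt k\,b)$ has operator norm at most
$Ce^{2|b|}\ell(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A mixture of log-convex functions is log-convex, so $\omega$ decreases. Its
value at $0$ is a direct calculation. By \eqref{rho},
\[
 \zeta(u):=q-u\omega(u)=2\,\frac{d\log F_{r_*}(u/r_*)}{d\log u}>0 .
\]
The variable $\log(\chi^2_q/\chi^2_{r_*})$ has a log-concave density,
proportional to $e^{qz/2}(1+e^z)^{-(q+r_*)/2}$. Its distribution function is
then log-concave, so $\zeta$ decreases. This proves part 1. It also gives
$-\omega\leq u\omega'\leq0$ and $|\zeta'|\leq\omega$.

Differentiating once more,
\[
 -\frac{u\zeta'(u)}{\zeta(u)}
 =\frac12\left\{\frac{(q+r_*)u}{r_*+u}-q+\zeta(u)\right\}
 \in\left[\frac{r_*(u-q)}{2(r_*+u)},\ u\right].
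\]
Since $r_*\geq4k$, the lower end point is at least $k/3$ for $u\geq2k$, and at
least $2$ for $u\geq4k$. Therefore
\[
 \zeta(u)\leq q\,2^{-k/3}(4k/u)^2\leq q/2,\qquad
 u|\zeta'(u)|\leq u\zeta(u)\leq Ck^2/u\qquad(u\geq4k).
\]
For $u\leq4k$ we use $\zeta\leq q$, $u|\zeta'|\leq q$ and
$\omega(u)\geq\omega(4k)$. Together with $\omega\leq\min(2,k/u)$, this yields,
for all $u$,
\begin{equation}\label{decay}
 \frac{ck}{k+u}\leq\omega(u)\leq\frac{3k}{k+u},\qquad
 \zeta(u)+u|\zeta'(u)|\leq\frac{Ck^2}{k+u}.
\end{equation}
With $u=e^{-b}\|w\|^2$, the derivatives of $f$ are
\[
 \nabla_wf=-e^{-b}\omega w,\quad \partial_bf=-\zeta/2,\quad
 \partial_b\nabla_wf=-e^{-b}\zeta'w,\quad \partial_b^2f=u\zeta'/2 .
\]
The eigenvalues of $\nabla_w^2f$ are $-e^{-b}\omega$, with multiplicity $k-1$,
and $-e^{-b}(\omega+2u\omega')$. Parts 2 and 3 now follow from \eqref{decay},
$\|\partial_b\nabla_wf\|^2\leq e^{-b}\omega\,u|\zeta'|$ and
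$k/(k+u)\leq e^{|b|}\ell(w)$.
\end{proof}

The next proof uses the heat flow interpolation of \cite{GLX} and \cite{MMO}.
We combine it with the inequality of \cite{BL}: for a density proportional to
$e^{-\Phi}$, with $\Phi$ of class $C^2$ and $\nabla^2\Phi$ positive definite,
$\mathrm{Var}(h)\leq E[(\nabla h)'(\nabla^2\Phi)^{-1}\nabla h]$.

\begin{lemma}\label{lem:gauss}
If \eqref{margin} holds, then $\log E[Y_0^{-\gamma_0}]\geq c\,d\,k\,\ell(w)$.
\end{lemma}

\begin{proof}
Write $f_0=f(\cdot,0)$, and let $P_t$ be convolution with $N_k(0,tI)$. For
$0\leq t\leq t_0$, put
\[
 h_t=p_0^{-1}\log P_te^{p_0f_0},\qquad H(t)=(P_te^{-\gamma_0h_t})(w).
\]
Then $E[Y_0^{-\gamma_0}]=H(t_0)/H(0)$. The gradient and Hessian of $f_0$ are
bounded, so we may differentiate under the integrals. From
$\partial_th_t=(\Delta h_t+p_0\|\nabla h_t\|^2)/2$ we get
\begin{equation}\label{Hprime}
 H'(t)=\gamma_0\,P_t\Bigl[e^{-\gamma_0h_t}
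 \Bigl\{-\Delta h_t-\frac\vartheta2\|\nabla h_t\|^2\Bigr\}\Bigr](w).
\end{equation}
Let $E_x$ refer to the density proportional to
$\exp\{p_0f_0(z)-\|z-x\|^2/(2t)\}$, and let
$V=\sum_i\mathrm{Var}_x(\partial_if_0)$. Then $\nabla h_t(x)=E_x\nabla f_0$ and
$\Delta h_t(x)=E_x\Delta f_0+p_0V$. By part 2 of Lemma \ref{lem:f}, the
expression in braces in \eqref{Hprime} equals
\begin{equation}\label{braces}
 E_x\Bigl[-\Delta f_0-\frac\vartheta2\|\nabla f_0\|^2\Bigr]
 -\Bigl(p_0-\frac\vartheta2\Bigr)V
 \geq\Bigl(1-\frac\vartheta2\Bigr)qE_x\omega-\Bigl(p_0-\frac\vartheta2\Bigr)V,
\end{equation}
where $\omega=\omega(\|z\|^2)$.

Put $\mu=p_0t\omega$. Since $t\leq\kappa^2$, part 1 of Lemma \ref{lem:f} and
\eqref{margin} give $\mu\leq q/k<1$. The Brascamp--Lieb inequality therefore
applies, and
\[
 V\leq tE_x\left[\omega^2\left\{\frac{k-1}{1+\mu}+\frac1{1-\mu}\right\}\right]
 =tE_x\left[\omega^2\,\frac{k-q\mu}{1-\mu^2}\right]\leq ktE_x[\omega^2].
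\]
The last step uses $\mu\leq q/k$ again. Since
$kt\omega\leq q\kappa^2(1+q/r_*)$, it follows from \eqref{margin} that
\eqref{braces} is at least $cqE_x\omega$, and hence at least $ckE_x\ell(z)$.

Thus $(\log H)'(t)\geq ckE[\ell(z)]$, where $x$ has the law $N_k(w,tI)$ tilted
by $e^{-\gamma_0h_t}$, and $z$ given $x$ has the law above. Each tilt has the
form $e^\chi$ with $\|\nabla\chi\|\leq C\sqrt k$. Integration by parts gives
\[
 E_x\|z-x\|^2=kt+tE_x[(z-x)'\nabla\chi(z)],
\]
so that $E_x\|z-x\|^2\leq Ck$. In the same way $E\|x-w\|^2\leq Ck$. By Jensen's
inequality, $E[\ell(z)]\geq c\,\ell(w)$. Integrating over $0<t<\kappa^2d$
completes the proof.
\end{proof}

\begin{lemma}\label{lem:error}
For every $\epsilon>0$, if $r/k$ exceeds a constant depending only on $\alpha$
and $\epsilon$, then $\log E[e^{p_1\mathcal E}]\leq\epsilon\,d\,k\,\ell(w)$ for
all $w$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(w)$ and $f_b=\partial_bf(w,0)$, and define
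\begin{gather*}
 R=(\|a-a_0\|^2+kb^2)^{1/2},\qquad D=R(\|a_0\|+R),\\
 \Xi=2e^{|b|}\{1+(\|a\|^2+\|a_0\|^2)/k\}.
\end{gather*}

\emph{Step 1: two pointwise bounds.} For every vector $z$,
\begin{equation}\label{peetre}
 |\log\{\ell(w+z)/\ell(w)\}|\leq\log\{2(1+\|z\|^2/k)\}.
\end{equation}
So the Hessian in part 3 of Lemma \ref{lem:f} has norm at most $C\ell\,\Xi^2$
on the triangle with vertices $(w,0)$, $(w+a_0,0)$ and $(w+a,b)$. Integrating
the gradient of $f$ along the side joining the last two vertices,
\begin{equation}\label{fine}
 \mathcal E-f_bb\leq(a-a_0)'\nabla_wf(w,0)+C\ell\,\Xi^2D .
\end{equation}
From $|\partial_bf|\leq q/2$, \eqref{decay} and \eqref{peetre}, we also have
\begin{equation}\label{crude}
 \mathcal E-f_bb\leq Ck\log\Xi .
\end{equation}
A common rotation of $Z_1$ and $\tilde Z_1$ preserves the joint law, leaves
$b$, $D$ and $\Xi$ fixed, and rotates $a-a_0$. For $\varsigma$ uniform on the
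unit sphere of $\mathbb R^k$ we have
$E\exp(z'\varsigma)\leq\exp\{\|z\|^2/(2k)\}$. Since
$\|\nabla_wf(w,0)\|^2\leq3k\ell$, the rotation average of
$\exp\{p_1(a-a_0)'\nabla_wf(w,0)\}$ is at most $e^{C\ell D}$. Hence
\eqref{fine} and \eqref{crude} give
\begin{equation}\label{split}
 E[e^{p_1\mathcal E}]\leq E[e^{p_1f_bb+Y/2}]
 \leq\bigl(E[e^{2p_1f_bb}]\,E[e^{Y}]\bigr)^{1/2},
\end{equation}
where $Y=C\min(\ell\,\Xi^2D,\ k\log\Xi)$.

\emph{Step 2: the term linear in $b$.} Since
$e^{-U}\sim\mathrm{Beta}(\nu/2,m/2)$, the function $J(z)=\log Ee^{zU}$ has
derivative $\Psi(M/2-z)-\Psi(\nu/2-z)$, where $\Psi$ is the digamma function.
As $m\leq2dr$,
\begin{equation}\label{cgf}
 J'(z)\leq Cm/\nu\leq Cd,\qquad J''(z)\leq Cm/\nu^2\leq Cd/r
 \qquad(|z|\leq\nu/4).
\end{equation}
Because $|f_b|\leq Ck\ell$, for large $r/k$ we obtain
\begin{equation}\label{step2}
 \log E[e^{2p_1f_bb}]=J(2p_1f_b)+J(-2p_1f_b)\leq C(k/r)\,dk\ell .
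\end{equation}

\emph{Step 3: the remainder.} Let $W=\|Z_1\|^2+\|\tilde Z_1\|^2\sim\chi^2_{2k}$.
Let $\delta$ be the largest of $|\log(G/\nu)|$, $|\log(\tilde G/\nu)|$,
$|\log(G_+/M)|$ and $|\log(\tilde G_+/M)|$. Then
\begin{gather*}
 |b|\leq\min(4\delta,\ U+\tilde U),\qquad \|a_0\|^2\leq2dW,\\
 \|a-a_0\|\leq(e^{3\delta/2}-1)\sqrt{2dW},\qquad
 \Xi\leq Ce^{7\delta}(1+dW/k).
\end{gather*}
For $L\geq1$ and $0<\epsilon_0<1$, let
$\Omega=\{\delta\leq\epsilon_0^2,\ dW\leq Lk\}$. The constants below do not
depend on $L$ or $\epsilon_0$.

On $\Omega$ we have $\Xi\leq CL$ and
\[
 D\leq\epsilon_0\|a_0\|^2+2R^2/\epsilon_0\leq C\epsilon_0(dW+k|b|).
\]
Thus, on $\Omega$, $Y\leq Y_*:=CL^2\epsilon_0\ell\{dW+k(U+\tilde U)\}$. If
$L^2\epsilon_0$ is small, then \eqref{cgf}, the moment generating function of
$W$ and the Cauchy--Schwarz inequality give
\[
 \log E[e^{Y_*}]\leq CL^2\epsilon_0\,dk\ell .
\]

Off $\Omega$ we use $D\leq Ck\,\Xi$ and $\Xi\geq2$, which imply
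$e^Y-1\leq Ye^Y\leq\ell\,\Xi^{Ck}$. For large $r/k$, the chi-square moments give
$(E\,\Xi^{2Ck})^{1/2}\leq e^{C_1k}$, with $C_1$ depending only on $\alpha$.
Chernoff's bound gives
\[
 \Pr(\Omega^c)\leq8e^{-c\epsilon_0^4r}+2^ke^{-Lk/(4d)}.
\]
Since $Y_*\geq0$, we have $E[e^Y]\leq E[e^{Y_*}]+E[e^Y-1;\Omega^c]$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{step3}
 \log E[e^Y]\leq CL^2\epsilon_0\,dk\ell
 +3\ell\,e^{C_1k-c\epsilon_0^4r/2}+\ell\,e^{(C_1+1)k-Lk/(8d)} .
\end{equation}

We now choose the parameters in turn. For $L\geq16(C_1+1)$, the last term of
\eqref{step3} is at most $\ell e^{-L/(16d)}\leq16d\ell/L$. Fix $L$ so that this
is at most $\epsilon dk\ell/2$. Next fix $\epsilon_0$ so that the first term is
at most $\epsilon dk\ell/2$. Finally, since $d\geq1/r$, the second term and the
right side of \eqref{step2} are each at most $\epsilon dk\ell/2$ once $r/k$ is
large enough. The lemma follows from \eqref{split}.
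\end{proof}

\end{document}
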